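# A Simple Proof of the Model-Based Uncertainty Bound via Corrected Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The posterior variance of Q-values is a standard measure of uncertainty in model-based reinforcement learning. Zhou, Li and Wang bounded it by the solution $U$ of a Bellman-style equation. However, the existing proofs reach this bound indirectly, by comparing two recursions at every time step. In this paper, we show that $U$ is itself a variance: that of the return of a single trajectory, corrected by a control variate. The Q-value is the conditional mean of this return, and conditional averaging cannot increase variance. This proves the theorem at full strength. The argument consists of identities only, so it also gives the exact gap in the bound.

## 1 Introduction

An agent with a posterior over models also has a posterior over Q-values, whose variance can guide exploration and policy optimization. However, each Q-value is a weighted average of many correlated Q-values at the next step. Therefore, its variance is not determined by their variances.

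Early work by O'Donoghue et al. [1] bounds this variance through an uncertainty Bellman equation. Zhou, Li and Wang [2] obtain a tighter bound, which is the main theorem of their paper. They derive a Bellman inequality from the law of total variance and two convexity estimates, and propagate it by induction. Later, Luis et al. [3, 4] give a second proof by deriving an exact equation for the variance and comparing its local term with that of [2]. Both proofs must control the effect of averaging over the successors at every step.

Motivated by variance reduction in simulation, we follow one trajectory and average only at the end. The tools are classical. Our corrected return is the martingale control variate estimator of Henderson and Glynn [5], a relative of the advantage sum [6], the doubly robust estimator [7] and the expansion of a value difference into Bellman errors [8]. Recursions for the variance of a return go back to Sobel [9]. Our resampling step is a form of the principle of deferred decisions [10]. To our knowledge, the identification of $U$ with the variance of this estimator is new.

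We make two contributions.

First, we show that the variance of the corrected return satisfies the equation of [2] exactly.

Second, we deduce the theorem of [2] in one line, together with a formula for its gap. The proof uses no result from the works cited above.

## 2 Background

We keep the notation of [2]. A Markov decision process (MDP) $\mathcal M$ has finite state and action sets, a horizon $H$, transition probabilities $P_{sas'}$ and rewards $R_{sa}\in[-R_{\max},R_{\max}]$. Under the posterior, $P$ and $R$ are random. We call $\mathcal M_s=(R_s,P_s)$ the *row* of the state $s$. It holds the rewards and transition probabilities of all actions at $s$.

A policy $\pi$ selects $a$ at $s$ with probability $\pi_{sa}$. Running it in $\mathcal M$ produces a trajectory of pairs $(s^l,a^l)$. The value functions are the random variables

$$
Q^h_{sa}=\mathbb E\Big[\sum_{l=h}^H R_{s^la^l}\,\Big|\,\mathcal M,\ s^h=s,\ a^h=a\Big],\qquad V^h_s=\sum_a\pi_{sa}Q^h_{sa},
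$$

and both vanish at $h=H+1$. A bar denotes a posterior mean, as in $\bar P$, $\bar Q$ and $\bar V$.

The expectation $\mathbb E$ and the variance $\mathbb D$ are taken over both the MDP and the trajectory. For a function of $\mathcal M$ alone, $\mathbb D$ is thus the posterior variance. We need one elementary fact. If $X$ is a function of $Z$ and $\mathbb E[W\mid Z]=0$, then $\mathbb E[W]=\mathbb E[XW]=0$, so

$$
\mathbb D[X+W]=\mathbb D[X]+\mathbb E[W^2].\tag{1}
$$

## 3 Uncertainty as the Variance of a Return

In this section, we fix an arbitrary policy $\pi$. We define the corrected return, derive the upper bound from it, and compare the argument with previous ones. The proofs are in Appendix A.1–A.2.

### 3.1 Upper Bound via Corrected Returns

We work under the two assumptions of [2].

**Assumption 1.** *Every possible MDP has an acyclic transition graph, apart from loops at terminal states.*

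A terminal state marks the end of an episode: in every MDP, it is absorbing and has zero reward. The graph may differ from one MDP to another. We use only that an episode never returns to a nonterminal state.

**Assumption 2.** *The rows $\mathcal M_s$ of different states are independent.*

Rewards and transitions within a row may be arbitrarily dependent, also across actions. Independence means mutual independence. The wording in [2] mentions two states at a time, but the bound is false under pairwise independence alone (see Appendix B).

First, we recall the local uncertainty $u$ of [2]. It is the variance of a one-step backup:

$$
q^h_{sa}=R_{sa}+\sum_{s'}P_{sas'}\bar V^{h+1}_{s'},\qquad u^h_{sa}=\mathbb D[q^h_{sa}].
$$

Since $\bar V$ is deterministic, $q^h_{sa}$ depends only on the row $\mathcal M_s$.

Next, draw $\mathcal M$ from the posterior and run $\pi$ in it from $(s^h,a^h)=(s,a)$. We define the *corrected return* by

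$$
Y^h_{sa}=\sum_{l=h}^{H}\Big(q^l_{s^la^l}-\bar Q^{l+1}_{s^{l+1}a^{l+1}}\Big),\qquad Y^{H+1}=\mathbf 0.\tag{2}
$$

Each term is the reward, plus the expected value of $\bar Q$ at the next pair, minus its realized value.

**Lemma 1.** *Let Assumptions 1 and 2 hold. For all $s$, $a$ and $1\le h\le H$,*

$$
\mathbb E[Y^h_{sa}\mid\mathcal M]=Q^h_{sa},\tag{3}
$$

$$
\mathbb D[Y^h_{sa}]=u^h_{sa}+\sum_{s',a'}\pi_{s'a'}\bar P_{sas'}\,\mathbb D[Y^{h+1}_{s'a'}].\tag{4}
$$

The main theorem of [2] is an immediate consequence.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every policy $\pi$, the system*

$$
U^h_{sa}=u^h_{sa}+\sum_{s',a'}\pi_{s'a'}\bar P_{sas'}U^{h+1}_{s'a'}\quad(1\le h\le H),\qquad U^{H+1}=\mathbf 0,\tag{5}
$$

*has exactly one solution, and $U^h_{sa}\ge\mathbb D[Q^h_{sa}]$ for all $s,a,h$. More precisely,*

$$
U^h_{sa}=\mathbb D[Q^h_{sa}]+\mathbb E\big[(Y^h_{sa}-Q^h_{sa})^2\big].\tag{6}
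$$

Thus $U$ exceeds the true uncertainty by the mean squared error of estimating the Q-value from one corrected return.

### 3.2 Discussion

**Simplicity.** The proof in [2] bounds the variance of an average over next actions, bounds the conditional variance of an average over next states, and compares the resulting Bellman inequality with (5) by induction. The proof in [3, 4] derives a second Bellman equation, computes the difference of the local terms, proves it nonnegative, and compares the two solutions. A trajectory has only one successor at each step, so we never meet the variance of an average of correlated values. We need no convexity estimate and no comparison of recursions. What remains is (1), a form of the law of total variance, applied to the first step and then to the MDP.

**Use of the Assumptions.** Both earlier proofs rely on the value of a successor being independent of the current transition probabilities. A full justification has to examine which states are reachable from that successor in all possible MDPs. Our proof uses acyclicity only along the sampled trajectory.

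**Tightness.** By (6), the bound is exact if and only if $Y^h_{sa}=Q^h_{sa}$ almost surely. This holds when the policy and all possible MDPs are deterministic, because $Y^h_{sa}$ is then a function of $\mathcal M$. Luis et al. [3] noted this case and described the gap one step at a time. Equation (6) expresses the whole gap as a single mean square.

## 4 Conclusion

We have shown that the bound of Zhou, Li and Wang is the variance of an unbiased single-trajectory estimate of the Q-value. Their theorem and its exact gap follow at once. A natural direction for future work is to use the same estimate for tail bounds, since (3) gives $\mathbb E[\varphi(Q^h_{sa})]\le\mathbb E[\varphi(Y^h_{sa})]$ for every convex $\varphi$.

# Appendix

We first prove Lemma 1 and Theorem 1. Then we give the example mentioned after Assumption 2, which the proofs do not use.

## A Proof

### A.1 Proof of Lemma 1

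*Proof.* We have $\bar V^{l+1}_{s'}=\sum_{a'}\pi_{s'a'}\bar Q^{l+1}_{s'a'}$. Hence, given $\mathcal M$ and $(s^l,a^l)$, the $l$-th term of (2) has mean $R_{s^la^l}$. Averaging over the trajectory and summing over $l$ gives (3).

For $h=H$, equation (4) is the definition of $u^H_{sa}$. For $h<H$, let $Y'$ be the sum of the terms of (2) with $l>h$, so that

$$
Y^h_{sa}=q^h_{sa}+W,\qquad W=Y'-\bar Q^{h+1}_{s^{h+1}a^{h+1}}.
$$

After the first step, replace the row of $s$ by an independent copy. This changes neither the rest of the trajectory nor $Y'$, because by Assumption 1 the trajectory never returns to $s$. (If $s$ is terminal, the copy equals the original.)

The first step used only the original row of $s$. By Assumption 2, the modified MDP is therefore a posterior sample independent of $Z=(\mathcal M_s,s^{h+1},a^{h+1})$. So, given $Z$ with $(s^{h+1},a^{h+1})=(s',a')$, the variable $Y'$ is distributed as $Y^{h+1}_{s'a'}$, whose mean is $\bar Q^{h+1}_{s'a'}$ by (3). Hence

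$$
\mathbb E[W\mid Z]=0,\qquad \mathbb E[W^2\mid Z]=\mathbb D[Y^{h+1}_{s'a'}].
$$

The pair $(s',a')$ occurs with probability $\pi_{s'a'}\bar P_{sas'}$, and $q^h_{sa}$ is a function of $Z$. Applying (1) to $q^h_{sa}+W$ gives (4). ∎

### A.2 Proof of Theorem 1

*Proof.* The system (5) defines $U^H,\dots,U^1$ in turn, so it has exactly one solution. By (4), this solution is $\mathbb D[Y]$. By (3), we can apply (1) with $Z=\mathcal M$, $X=Q^h_{sa}$ and $W=Y^h_{sa}-Q^h_{sa}$, which gives

$$
U^h_{sa}=\mathbb D[Y^h_{sa}]=\mathbb D[Q^h_{sa}]+\mathbb E\big[(Y^h_{sa}-Q^h_{sa})^2\big]\ \ge\ \mathbb D[Q^h_{sa}].\qquad∎
$$

## B An Example with Pairwise Independent Rows

Take $H=3$, one action (omitted from the notation), states $1,2,3$ and a terminal state. Let $(X_1,X_2,X_3)$ be uniform on $\{111,100,010,001\}$, so that the $X_i$ are pairwise independent fair bits. For $i=1,2$, state $i$ pays nothing, and leads to state $i+1$ if $X_i=1$ and to the terminal state otherwise. State $3$ pays $X_3$ and leads to the terminal state.

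Then $Q^1_1=X_1X_2X_3$ has variance $3/16$. However, $\bar V^3_3=1/2$ and $\bar V^2_2=1/4$, so $u^3_3=1/4$, $u^2_2=1/16$ and $u^1_1=1/64$. Hence

$$
U^1_1=\frac1{64}+\frac12\Big(\frac1{16}+\frac12\cdot\frac14\Big)=\frac7{64}<\frac3{16}.
$$

Therefore, Assumption 2 cannot be read as pairwise independence, either here or in [2].
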